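\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\title{\large\bf IDENTIFICATION OF A MULTIDIMENSIONAL DRIFT FROM ONE
FIRST EXIT LAW IN CONVEX POLYGONS AND BOXES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A diffusion is started at one point of a domain, and only the time and
place of its first exit are recorded. We prove that their joint law
determines an arbitrary smooth drift, together with the diffusion
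coefficients, in two settings. In the first, the domain is any convex
polygon and the diffusion matrix is constant. In the second, the domain
is a box of dimension $d\ge2$, the coordinates have independent noises,
and each volatility depends only on its own coordinate. The starting
point is arbitrary, and the drift need not be small, generic or a
gradient. The corresponding statement is false for intervals and balls.
We obtain consistent estimators over compact classes of smooth
coefficients. When the diffusion coefficients are known, every compact,
regularly parameterized family of drifts is identified by finitely many
moments, which yield asymptotically normal estimators.\newline
{\bf AMS Subj. Classification:} 62M05, 60J60, 35R30, 37C83.
\end{abstract}

\section{Introduction}

In this paper we show that the exits from a single starting point can
identify the whole drift of a multidimensional diffusion. Whether they
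always do so depends on the shape of the domain.

Londo\~no \cite{Lon} estimates the parameters of a scalar diffusion from
moments of the time and place at which it leaves an interval around a
trigger point. He asks for an extension to several space dimensions, and
for conditions under which such moments identify the process. In
dimension one the information carried by one trigger point is limited.
Bal and Chou \cite{BC} recover one coefficient from an exit time
distribution when the model is already known on half of the interval.
Recording the exit side leads to the three spectra problem, which can
have many solutions; see Gesztesy and Simon \cite{GS}. Newton and Vega
Coso \cite{NV} obtain minimax rates when the starting point ranges over
the whole interval.

In several dimensions, Albeverio and Marinelli \cite{AM} recover a
gradient drift, by means of the X-ray transform, from the transition
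probabilities between points outside a domain. Nickl \cite{Ni}
identifies a diffusivity from the transition operator at one lag. Both
use a continuum of starting points. Inverse problems with one source or
a few sources have also been studied. Helin, Lassas and Oksanen
\cite{HLO} use one source that is built from infinitely many point
sources. Rakesh and Salo \cite{RSa} recover a potential from two plane
waves. Suzuki and Murayama \cite{SM}, in dimension one, and
Feizmohammadi and Krupchyk \cite{FK}, on closed manifolds, recover a
potential from one solution under generic spectral assumptions. These
require the source to excite sufficiently many eigenfunctions. They
cannot be checked without knowing the coefficients, and symmetric
designs are far from generic: most sine eigenfunctions of a cube vanish
at its center.

Our aim is to find designs that identify every drift. Let $X$ have the
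differential operator
\begin{equation}\label{E:L}
L=\frac12\sum_{i,j=1}^d a^{ij}(x)\,\partial_i\partial_j+b(x)\cdot\nabla ,
\end{equation}
let it start at $x_0\in U$, and let $\tau$ be its first exit time from
$U$. We call the law of $(\tau,X_\tau)$ the \emph{exit law}. Its density
is one function of $d$ variables, whereas $b$ consists of $d$ such
functions. We prove that it nevertheless determines every smooth $b$ in
convex polygons and in boxes, under the assumptions on $a$ stated in
Section~\ref{S:con}. We know of no earlier result that recovers an
arbitrary drift from one exit law.

The proof converts the exit law into the boundary trace of a wave
emitted at $x_0$. The singularities of this wave follow billiard
trajectories. We show that two drifts with the same exit law have the
same integral along every chord that carries a singularity. In a box
these chords are dense. For a general polygon we do not know whether
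the trajectories from $x_0$ are dense, and we do not need to. Every
vertex whose angle is not of the form $\pi/m$ emits the singularity
again in all directions, whatever the drift, and these additional
trajectories suffice.

Several ingredients are classical. These are the passage from heat to
wave data \cite{KKLM}, the use of geometric optics to extract line
integrals \cite{RSy}, the Bessel series for diffraction by a wedge
\cite{CT}, and the unfolding of polygonal billiards \cite{ZK,GKT}.

Section~\ref{S:con} gives the hypotheses and the estimators.
Section~\ref{S:cons} states the identification theorems and consistency,
and Section~\ref{S:norm} treats parametric families.
Section~\ref{S:ex} contains examples and counterexamples. The proofs are
in the appendices.

\section{Construction of Estimators}\label{S:con}

Let $U\subset\R^d$, $d\ge2$, be bounded, open and convex, and fix
$x_0\in U$. All coefficients belong to $C^\infty(\overline U)$, the
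space of restrictions of smooth functions on $\R^d$. The matrix $a$ is
symmetric and positive definite on $\overline U$. We make no further
assumption on $b$.

A point of $\partial U$ is \emph{regular} if $\partial U$ is a smooth
hypersurface near it. A billiard trajectory is regular if it meets
$\partial U$ only at regular points. We work under any one of the
following conditions.

\begin{condition}\label{C:poly}
The set $U\subset\R^2$ is a convex polygon and $a$ is constant.
\end{condition}

\begin{condition}\label{C:box}
The set $U=\prod_{i=1}^d(l_i,r_i)$ is a box and
$a(x)=\operatorname{diag}(\sigma_1^2(x_1),\dots,\sigma_d^2(x_d))$, with
$\sigma_i>0$.
\end{condition}

\begin{condition}\label{C:erg}
We have $a=I$, and some regular billiard trajectory issued from $x_0$ is
dense in $U\times S^{d-1}$.
\end{condition}

The first two conditions allow every $x_0$. The third holds for almost
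every $x_0$ in a stadium, because its billiard is ergodic \cite{Bu}. The
exceptional set of starting points does not depend on the drift.

A diffusion in dimension $d\ge2$ does not return to a point, so we
assume that it is reset to $x_0$ after each exit. The data are then
independent copies $(\tau_i,Z_i)$ of $(\tau,X_\tau)$. Let
$f_1,f_2,\dots$ enumerate the functions
\begin{equation}\label{E:mom}
(t,y)\longmapsto e^{-\lambda t}y^\alpha,\qquad
\lambda\in\mathbb N_0,\quad \alpha\in\mathbb N_0^d,
\end{equation}
each scaled to have supremum norm one on $[0,\infty)\times\partial U$.
For $\theta=(a,b)$ put
\[
m_k(\theta)=\E^\theta_{x_0}f_k(\tau,X_\tau),\qquad
\widehat m_{k,n}=\frac1n\sum_{i=1}^n f_k(\tau_i,Z_i).
\]
Let $\HH$ be a set of coefficient pairs that is compact in
$C^\infty(\overline U)$. It may be infinite dimensional. We define
$\Theta_n$ as a measurable minimizer over $\HH$ of
\begin{equation}\label{E:est}
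\sum_{k\ge1}2^{-k}\bigl(\widehat m_{k,n}-m_k(\theta)\bigr)^2 ,
\end{equation}
and $\Theta_n^N$ as a measurable minimizer of
$\sum_{k\le N}(\widehat m_{k,n}-m_k(\theta))^2$.

\section{Consistent Estimation}\label{S:cons}

The main result is the following.

\begin{theorem}\label{T:main}
Let $(a_1,b_1)$ and $(a_2,b_2)$ satisfy the same one of Conditions
\ref{C:poly}, \ref{C:box} and \ref{C:erg}. Suppose that their exit laws
from $x_0$ agree on $[0,T]\times\partial U$ for some $T>0$. Then
$a_1=a_2$ and $b_1=b_2$ on $\overline U$.
\end{theorem}

Some restriction on $a$ is unavoidable. If a diffeomorphism $\Phi$ of
$\overline U$ fixes $x_0$ and every boundary point, then $X$ and
$\Phi(X)$ have the same exit law. In the setting of the next theorem,
where the competing diffusion matrix may be variable and anisotropic,
this is the only ambiguity.

\begin{theorem}\label{T:rigid}
Let $U$ be a box and $a_1=I$. Suppose that $b_1$, $b_2$ and $a_2-I$ have
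compact support in $U$. Then the diffusions $X^{(1)}$ and $X^{(2)}$ with
coefficients $(a_1,b_1)$ and $(a_2,b_2)$ have the same exit law from
$x_0$ if and only if there is a diffeomorphism $\Phi$ of $\overline U$,
fixing $x_0$ and equal to the identity near $\partial U$, such that
$\Phi(X^{(2)})$ has the same differential operator as $X^{(1)}$.
\end{theorem}

\begin{corollary}\label{C:cons}
Suppose that all elements of $\HH$ satisfy the same one of Conditions
\ref{C:poly}, \ref{C:box} and \ref{C:erg}, and that the true pair
$\theta^*$ belongs to $\HH$. Then $\Theta_n\to\theta^*$ in
$C^\infty(\overline U)$ almost surely.
\end{corollary}

\section{Asymptotic Normality}\label{S:norm}

We now take $a$ to be known and identify $\HH$ with a compact subset of
$\R^p$. Let $b_\theta(x)$ be jointly smooth for $\theta$ in a
neighborhood of $\HH$ and $x\in\overline U$. We call the
parameterization \emph{regular} if $\theta\mapsto b_\theta$ is injective
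on $\HH$ and the vector fields
$\partial_{\theta_1}b_\theta,\dots,\partial_{\theta_p}b_\theta$ are
linearly independent on $U$ for every $\theta\in\HH$.

\begin{theorem}\label{T:normal}
Assume one of Conditions \ref{C:poly}, \ref{C:box} and \ref{C:erg}, with
$a$ known, and let the parameterization be regular. For all sufficiently
large $N$, the map $M=(m_1,\dots,m_N)'$ is injective on $\HH$ and its
Jacobian has rank $p$ at every point of $\HH$. For such $N$,
$\Theta_n^N\to\theta^*$ almost surely. If $\theta^*$ is an interior
point of $\HH$, then $n^{1/2}(\Theta_n^N-\theta^*)$ is asymptotically
normal with mean zero and covariance
\[
(J'J)^{-1}J'\Sigma J(J'J)^{-1}.
\]
Here $J$ is the Jacobian of $M$ at $\theta^*$, and $\Sigma$ is the
covariance matrix of $(f_k(\tau,X_\tau))_{k\le N}$.
\end{theorem}

Regularity is plainly necessary for $M$ to be injective with full rank.
For these designs, therefore, a single exit from a single point asks no
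more of the parameterization than the drift itself does. This answers
the identification question of \cite{Lon} for drift parameters in these
domains. One difference from the moments used there is that those in
\eqref{E:mom} involve the time and the place jointly.

\section{Examples}\label{S:ex}

\subsection{Interacting Cox--Ingersoll--Ross and CEV factors}

Let $\overline U\subset(0,\infty)^d$ be a box, $d\ge2$, and let
\[
dX^i_t=b^i(X_t)\,dt+\varsigma_i\,(X_t^i)^{\gamma_i}\,dW_t^i
\]
with independent Brownian motions $W^i$ and $\varsigma_i>0$.
Condition~\ref{C:box} holds. One exit law therefore determines all the
$\varsigma_i$ and $\gamma_i$, and the whole interaction $b$ on $U$. When
the volatilities are known, Theorem~\ref{T:normal} applies to
$b(x)=\beta-Bx$ with $(\beta,B)$ in any compact set.

\subsection{The ball}

Let $U$ be the unit ball, $x_0=0$, $a=I$ and $b(x)=f(|x|^2)Ax$, where
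$A$ is skew-symmetric and $f$ is smooth. For every smooth $v$, the
function $b\cdot\nabla v$ has mean zero on each sphere centered at $0$.
The spherical means of a solution of $Lv=\lambda v$ thus solve the same
radial equation as for $b=0$. Hence $v(0)$ depends on the boundary
values of $v$ exactly as it does for Brownian motion. All these drifts
have the same exit law, so Theorem~\ref{T:main} fails for the disc with
its center. It holds for every inscribed polygon containing the center.

\subsection{The interval}

Theorem~\ref{T:main} also fails for boxes of dimension one. The example
comes from the classical double commutation formula; compare \cite{GS}.
Take $U=(-1,1)$ and $x_0=0$. For small $\varepsilon$ put
\[
\phi=\sin\pi x,\qquad D=1+\varepsilon\int_0^x\phi^2,\qquad
\tilde f=f-\frac{\varepsilon\phi\,(\phi f'-\phi'f)}{(\lambda+\pi^2)D}.
\]
If $f''=\lambda f$, differentiation gives
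$\tilde f''=(\lambda-2(\log D)'')\tilde f$. Moreover $\tilde f=f$ at
$-1$, $0$ and $1$. Let $h>0$ be the transform of $f=1$ with $\lambda=0$.
Then $v=\tilde f/h$ solves $v''+2(h'/h)v'=\lambda v$ and agrees with $f$
at the three points. So the nonzero drift $h'/h$, with $a=1$, has the
exit law of Brownian motion.

\section{Conclusion}

For the diffusion coefficients considered here, a convex polygon or a
box allows every smooth drift to be recovered from the exits from one
point, while an interval or a ball may not. We have not obtained
nonparametric rates of convergence. General convex polytopes in
dimension $d\ge3$ remain open, as does the comparison of two arbitrary
variable diffusion matrices.

\appendix
\section{Appendix. Proofs}

Put $\Psi(x)=\sqrt2\,a^{-1/2}(x-x_0)$ under Conditions \ref{C:poly} and
\ref{C:erg}, and $\Psi_i(x)=\sqrt2\int_{x_{0,i}}^{x_i}du/\sigma_i(u)$
under Condition \ref{C:box}. This change of variables turns $L$ into the
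Laplacian plus a smooth drift, on a domain of the same type. We
therefore begin with operators
\[
\LL=\Delta+b\cdot\nabla+c,\qquad \Box=\partial_t^2-\LL,
\]
where $b,c\in C^\infty(\overline U)$ are real.

\subsection*{A wave kernel determined by the exit law}

Consider the problem $(s^2-\LL)v=F$, $v\in H_0^1(U)$. Multiply by
$\bar s\bar v$, integrate and take real parts. If
$\operatorname{Re}s\ge\gamma$, with $\gamma$ large, the resulting form
is coercive. There is then a unique solution, holomorphic in $s$, and
\begin{equation}\label{E:res}
|s|\,\|v\|_{L^2}+\|\nabla v\|_{L^2}\le C\|F\|_{L^2}.
\end{equation}
Define
\[
G_sF=v(x_0),\qquad H_sf=f(x_0)-G_s(s^2-\LL)f .
\]
By interior elliptic regularity, these functionals have norm $O(|s|^m)$
on $C^m(\overline U)$ for some $m$. The number $H_sf$ is the value at
$x_0$ of the solution of $\LL v=s^2v$ with boundary values $f$. In
particular, for $c=0$ and real $s$,
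\begin{equation}\label{E:FK}
H_sf=\E_{x_0}\bigl[e^{-s^2\tau}f(X_\tau)\bigr].
\end{equation}

For $z\in C_c^\infty(\R^{1+d})$ let $\hat z(s)=\int e^{st}z(t,\cdot)\,dt$,
and define real distributions $\K$ and $\G$ by
\[
\pair\K z=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma}H_s\hat z(s)\,ds,
\qquad
\pair\G z=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma}G_s\hat z(s)\,ds .
\]
They do not depend on $\gamma$. The first depends only on the
restriction of $z$ to $\R\times\partial U$, and the second only on its
restriction to $\R\times U$. Laplace inversion gives
\begin{equation}\label{E:green}
z(0,x_0)=\pair\K z+\pair\G{\Box z}.
\end{equation}
When $c=0$, \eqref{E:FK} and analytic continuation show that \emph{the
exit law determines $\K$}.

The number $\pair\K f+\pair\G F$ is the value at $(0,x_0)$ of the
solution of $\Box v=F$ that has lateral values $f$ and vanishes for
large $t$. By finite speed of propagation,
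\begin{equation}\label{E:supp}
\operatorname{supp}\K\cup\operatorname{supp}\G\subset\{t\ge|x-x_0|\}.
\end{equation}

Near a regular point we regard $\K$ as a distribution on the manifold
$\R\times\partial U$. A \emph{chord} is an oriented segment from $y$ to
$y'=y+\ell\omega$, $|\omega|=1$, whose endpoints are regular and whose
interior lies in $U$. By convexity it is transversal to $\partial U$ at
both ends.

\begin{definition}
Let $y$ be regular and $|\omega|=1$. The triple $(t,y,\omega)$ is
\emph{lit} if the restriction of the covector $dt-\omega\cdot dx$ to
$\R\times\partial U$ at $(t,y)$ lies in the wave front set of $\K$. A
chord with initial point $y$ and direction $\omega$ is lit if
$(t,y,\omega)$ is lit for some $t$.
\end{definition}

By \eqref{E:supp}, a lit triple has $t>0$. Reflecting $\omega$ in the
tangent plane at $y$ does not change the restricted covector, so
\emph{billiard reflection preserves lit triples}.

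We use the standard test for the wave front set. Let $\omega_0$ be
transversal to $\partial U$ at $y_0$. Let
$A\sim\sum_{n\ge n_0}\kappa^{-n}A_n(t,y,\omega)$ be a classical symbol
supported near $(t_0,y_0)$, and put
$I(\kappa,\omega)=\pair\K{e^{i\kappa(t-\omega\cdot y)}A}$. Call $I$
\emph{negligible} if it is $O(\kappa^{-\infty})$ as $\kappa\to\infty$,
uniformly for $\omega$ near $\omega_0$.
\begin{itemize}
\item[(W1)] If $(t_0,y_0,\omega_0)$ is not lit and the support of $A$ is
small enough, then $I$ is negligible.
\item[(W2)] If $I$ is negligible and $A_{n_0}(t_0,y_0,\omega_0)\ne0$,
then $(t_0,y_0,\omega_0)$ is not lit.
\end{itemize}
Indeed, with $\xi=\kappa\omega$, the phase $|\xi|t-\xi\cdot y$ has a
nonsingular mixed Hessian in $\xi$ and $(t,y)$, by transversality. So
$I$ is the Fourier transform of the image of $\K$ under a Fourier
integral operator associated with a local canonical graph. Under the
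hypothesis of (W2) this operator is elliptic at the given covector, and
has a microlocal inverse there \cite[Sections 8.1 and 25.3]{Ho}. On a
flat face it is pseudodifferential, after a change of frequency
variables.

\begin{lemma}\label{L:chord}
\textup{(i)} If $y=x_0+t\omega$ is a regular point, with $t>0$ and
$|\omega|=1$, then $(t,y,\omega)$ is lit.

Let $\Gamma$ be a chord from $y$ to $y'=y+\ell\omega_0$, and let
$(t_0,y,\omega_0)$ be lit. Then the following hold.

\textup{(ii)} The triple $(t_0+\ell,y',\omega_0)$ is lit.

\textup{(iii)} Suppose that the kernel of
$\Delta+\tilde b\cdot\nabla+\tilde c$ is a nonzero constant multiple of
$\K$. Then $\int_\Gamma(\tilde b-b)\cdot\omega_0=0$. If $\tilde b=b$ on
$U$, then also $\int_\Gamma(\tilde c-c)=0$.

\textup{(iv)} Let $\LL_\varepsilon$ be a smooth family of such operators
with $\LL_0=\LL$, and let a dot denote the derivative at
$\varepsilon=0$. Suppose that $\dot\K$ is a constant multiple of $\K$,
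possibly zero. Then $\int_\Gamma\dot b\cdot\omega_0=0$. If $\dot b=0$ on
$U$, then also $\int_\Gamma\dot c=0$.
\end{lemma}

\begin{proof}
We have
\[
\Box\bigl(e^{i\kappa(t-\omega\cdot x)}A\bigr)
=e^{i\kappa(t-\omega\cdot x)}(2i\kappa\,\mathcal TA+\Box A),\qquad
\mathcal T=\partial_t+\omega\cdot\nabla+\tfrac12\,b\cdot\omega .
\]
For $\omega$ near $\omega_0$ solve the transport equations
\[
\mathcal TA_0=0,\qquad 2i\,\mathcal TA_n=-\Box A_{n-1}\quad(n\ge1).
\]
As initial values on $\R\times\partial U$ near $(t_0,y)$ take $A_0=\chi$
and $A_n=0$, where $\chi$ has small support and $\chi(t_0,y)=1$. The
amplitudes are supported in a thin tube around the space-time line over
$\Gamma$. Let $A\sim\sum\kappa^{-n}A_n$, cut it off beyond the two ends
of the chord, and put $z=e^{i\kappa(t-\omega\cdot x)}A$.

Then $\Box z=O(\kappa^{-\infty})$ with all derivatives on
$\R\times\overline U$, and $z(0,x_0)=0$ because $t_0>0$. The boundary
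trace of $z$ consists of a piece $z^{\rm in}$ near $(t_0,y)$ and a piece
$z^{\rm out}$ near $(t_0+\ell,y')$. By \eqref{E:green},
\begin{equation}\label{E:inout}
\pair\K{z^{\rm in}}+\pair\K{z^{\rm out}}=O(\kappa^{-\infty}),
\end{equation}
uniformly in $\omega$. If the final triple were not lit, (W1) would make
the second term negligible, and (W2) applied to the first term would
contradict the hypothesis. This proves (ii).

For (i), make the same construction along the ray from $(0,x_0)$, with
initial values on $\{t=0\}$. Cut it off at negative times, where $\K$
and $\G$ vanish. Now \eqref{E:green} gives
$\pair\K{z^{\rm out}}=1+O(\kappa^{-\infty})$, and (W1) proves (i).

For (iii), construct $\tilde z$ for the second operator with the same
$\chi$. It also satisfies \eqref{E:inout} with the kernel $\K$, and its
incoming trace agrees with that of $z$ to all orders. Hence
$\pair\K{\tilde z^{\rm out}-z^{\rm out}}$ is negligible. By (ii) and
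(W2), the leading coefficient of $\tilde A-A$ vanishes at
$(t_0+\ell,y',\omega_0)$. At that point
\[
\tilde A_0-A_0=e^{-\frac12\int_\Gamma\tilde b\cdot\omega_0}
-e^{-\frac12\int_\Gamma b\cdot\omega_0},
\]
which gives the first assertion. If $\tilde b=b$, then
$\tilde A_0\equiv A_0$ and
$2i\,\mathcal T(\tilde A_1-A_1)=(\tilde c-c)A_0$. The value of
$\tilde A_1-A_1$ at that point is $(2i)^{-1}A_0\int_\Gamma(\tilde c-c)$,
and (W2) with $n_0=1$ gives the second assertion.

For (iv), construct $z_\varepsilon$ with $\chi$ fixed. By the resolvent
identity, the $\varepsilon$-derivatives of $G_s$ and $H_s$ are also
polynomially bounded in $s$. We may therefore differentiate
\eqref{E:green}, and we obtain
$\pair{\dot\K}z+\pair\K{\dot z^{\rm out}}=O(\kappa^{-\infty})$. The
first term is negligible by \eqref{E:inout}. At the end of the chord
$\dot A_0=-\frac12A_0\int_\Gamma\dot b\cdot\omega_0$. If $\dot b=0$, then
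$\dot A_0\equiv0$ and $\dot A_1=(2i)^{-1}A_0\int_\Gamma\dot c$ there. We
conclude as in (iii).
\end{proof}

The next lemma is proved in Appendix~\ref{A:dense}.

\begin{lemma}\label{L:dense}
Let $U$ be a convex polygon, a box, or a domain as in
Condition~\ref{C:erg}. For every $\LL$, the pairs $(x,\omega)$ that lie
on lit chords are dense in $U\times S^{d-1}$.
\end{lemma}

Integrals along the segment of $U$ through $(x,\omega)$ are continuous
in $(x,\omega)$. So an integral of a smooth function or field that
vanishes on all lit chords vanishes on all lines, once the integrand is
extended by zero outside $U$. The Fourier slice theorem then gives two
facts.
\begin{itemize}
\item[(X1)] A function in $C^\infty(\overline U)$ with zero integral on
every lit chord is zero.
\item[(X2)] A field $\beta\in C^\infty(\overline U)$ with
$\int_\Gamma\beta\cdot\omega=0$ on every lit chord equals $\nabla\psi$,
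where $\psi\in C^\infty(\overline U)$ and $\psi=0$ on $\partial U$.
\end{itemize}
For (X2), the Fourier transform of $\beta\mathbf 1_U$ at $\xi$ is
parallel to $\xi$. Thus $\beta\mathbf 1_U$ is the gradient of a
Lipschitz function on $\R^d$. That function is constant on the connected
set $\R^d\setminus U$, and integration along segments from $x_0$ shows
that it is smooth on $\overline U$.

\begin{proof}[Proof of Theorem \ref{T:main}]
For continuous $f$, the function $t\mapsto\E_{x_0}[f(X_\tau);\tau>t]$ is
the value at $x_0$ of the Dirichlet semigroup applied to
$x\mapsto\E_xf(X_\tau)$. That semigroup is analytic, so
$t\mapsto\E_{x_0}[f(X_\tau);\tau\le t]$ is analytic on $(0,\infty)$.
The two exit laws therefore agree completely.

Form the two kernels in the coordinates $\Psi^{(1)}$ and $\Psi^{(2)}$,
and pull them back to $\R\times\partial U$. They coincide, by
\eqref{E:FK}. By \eqref{E:supp} and Lemma~\ref{L:chord}(i), the first
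time in the support above a regular point $y$ is $|\Psi^{(j)}(y)|$. So
$|\Psi^{(1)}|=|\Psi^{(2)}|$ at regular points. Under
Condition~\ref{C:poly} this gives $a_1=a_2$. Under
Condition~\ref{C:box}, fix $i$ and choose a face parallel to the $i$th
axis. Varying $y_i$ alone on this face, and subtracting the value at
$y_i=x_{0,i}$, recovers $\Psi_i^2$ and hence $\sigma_i$. In all cases
$a_1=a_2$.

We may now assume that the operators are $\LL_j=\Delta+b_j\cdot\nabla$
and have the same kernel $\K$. Lemma~\ref{L:chord}(iii) and (X2) give
$b_2-b_1=\nabla\psi$, with $\psi=0$ on $\partial U$. Then
\[
\tilde\LL:=e^{\psi/2}\LL_2e^{-\psi/2}=\LL_1+c
\]
for a smooth function $c$. Multiplication by $e^{\psi/2}$ preserves
boundary values, so the kernel of $\tilde\LL$ is $e^{\psi(x_0)/2}\K$.
Lemma~\ref{L:chord}(iii) and (X1) give $c=0$. Therefore
\[
\LL_1e^{\psi/2}=e^{\psi/2}\LL_21=0,\qquad e^{\psi/2}=1\text{ on }\partial U .
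\]
By the maximum principle $\psi=0$, and so $b_1=b_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rigid}]
Sufficiency is clear. For necessity, dilate space by $\sqrt2$ to remove
the factor $\frac12$ in \eqref{E:L}. Let $g=a_2^{-1}$, extended by the
Euclidean metric to $\R^d$. Choose a closed box $Q\subset U$ whose
interior contains $x_0$ and the three supports.

The definitions of $\K$ and $\G$, and equations \eqref{E:FK} and
\eqref{E:green}, remain valid for a variable principal part. Since the
two kernels $\K$ agree, \eqref{E:green} shows that $\G_1-\G_2$ solves
the free wave equation outside $\R\times Q$. It vanishes outside
$\R\times\overline U$. By Holmgren's theorem, $\G_1=\G_2$ outside
$\R\times Q$.

Let $\mathcal I$ be the set of images of $x_0$ under the group generated
by the reflections in the faces of $U$. The drift $b_1$ extends by
reflection to a smooth periodic field. By the method of images, $\G_1$
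is, in $\R\times U$, a locally finite signed sum of forward fundamental
solutions with poles $(0,q)$, $q\in\mathcal I$. For $t>0$ its wave front
set is therefore exactly the disjoint union of the conormal bundles of
the cones $t=|x-q|$.

Fix $q\in\mathcal I\setminus\{x_0\}$, and let $x_\omega(t)$ be the unit
speed $g$-geodesic from $q$ with direction $\omega$. If it meets $Q$, it
first crosses $U\setminus Q$, where its lift lies in the wave front set
of $\G_2$. By propagation of singularities \cite[Theorem 26.1.1]{Ho},
the lift stays in that set while the geodesic is in $U$. If the geodesic
leaves $Q$, it must then have the form
\begin{equation}\label{E:line}
x_\omega(t)=q'+t\omega',\qquad q'\in\mathcal I,\quad|\omega'|=1,
\end{equation}
and it does not return to $Q$.

Consider the set of directions for which \eqref{E:line} holds for large
$t$ with $q'=q$. It contains the directions that miss $Q$. It is open,
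because escaping is an open condition and $q'$ is continuous with values
in a discrete set. It is closed, because the exit times from $Q$ are
bounded on it by $\max_{x\in Q}|x-q|$. So it is the whole sphere.
Applying this to minimizing geodesics gives
\begin{equation}\label{E:dist}
d_g(q,y)=|y-q|\qquad\text{for all }y\notin Q,\ q\in\mathcal I\setminus\{x_0\}.
\end{equation}

Let $B$ be a ball containing $\overline U$, and let $y\ne y'$ lie on
$\partial B$. Put $\omega=(y'-y)/|y'-y|$, and let $q\to\infty$ in
$\mathcal I$ with $q/|q|\to-\omega$. By \eqref{E:dist} and the triangle
inequality, $d_g(y,y')\ge|y-y'|$.

For the reverse inequality, let $y_q$ be the point where a minimizing
geodesic from $q$ to $y'$ first meets $\partial B$. Then
$d_g(y_q,y')=|y'-q|-|y_q-q|$. Any limit point $y_*$ of the $y_q$
satisfies
\[
|y'-y_*|\le d_g(y_*,y')=\omega\cdot(y'-y_*).
\]
So $y'-y_*$ is parallel to $\omega$. Since $\omega$ does not point out
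of $B$ at $y_*$, we have $y_*=y$. Thus $d_g(y,y')=|y-y'|$.

A Riemannian metric on a ball with Euclidean boundary distances is
isometric to the Euclidean metric by a map $\Phi$ that fixes the
boundary; see \cite{Gr} or \cite{BI}. On the connected set
$B\setminus Q$, the map $\Phi$ is a local Euclidean isometry fixing
$\partial B$, hence the identity. The process $\Phi(X^{(2)})$ has
principal part $\Delta$, starts at $\Phi(x_0)$, and has the given exit
law. The first times in the support of $\K$ give
$|y-\Phi(x_0)|=|y-x_0|$ on $\partial U$, so $\Phi(x_0)=x_0$.
Theorem~\ref{T:main} now identifies the drift.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:cons}]
Each $m_k$ is continuous, being an interior value of the solution of a
Dirichlet problem. By the Stone--Weierstrass theorem, applied to
$(e^{-\tau},X_\tau)$, the $m_k$ determine the exit law. By
Theorem~\ref{T:main}, $m=(m_k)$ is a continuous injection of the compact
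set $\HH$ into the weighted $\ell^2$ space of \eqref{E:est}. Its inverse
is therefore continuous. Finally,
$\|m(\Theta_n)-m(\theta^*)\|\le2\|\widehat m_n-m(\theta^*)\|\to0$ almost
surely, by the law of large numbers and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:normal}]
The $m_k$ are smooth in $\theta$. Suppose that all their derivatives at
some $\theta\in\HH$ in a direction $e\in\R^p$ vanish. We show that
$e=0$.

Pass to the coordinates $\Psi$ and consider the operators
$\LL_\varepsilon$ with parameter $\theta+\varepsilon e$. Let $f$ be a
polynomial in the original coordinates. The function
$\lambda\mapsto\dot H_{\sqrt\lambda}f$ is holomorphic and polynomially
bounded in a right half-plane, and it vanishes at the integers there.
By Carlson's theorem it is zero. Density of polynomials gives
$\dot\K=0$.

By Lemma~\ref{L:chord}(iv) and (X2), $\dot b=\nabla\psi$ with $\psi=0$
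on $\partial U$. Now consider the family
$e^{\varepsilon\psi/2}\LL_\varepsilon e^{-\varepsilon\psi/2}$. The
derivative of its drift is zero, that of its zeroth order coefficient is
$-\frac12\LL_0\psi$, and that of its kernel is $\frac12\psi(x_0)\K$.
Lemma~\ref{L:chord}(iv) and (X1) give $\LL_0\psi=0$. Hence $\psi=0$ and
$\dot b=0$, and regularity gives $e=0$.

Suppose that the first assertion of the theorem fails for infinitely
many $N$. If the rank condition fails infinitely often, compactness
gives a point of $\HH$ and a unit vector annihilated there by every
$dm_k$, which is impossible. Otherwise there are
$\theta_N\ne\theta_N'$ with the same first $N$ moments. Along a
subsequence they converge, and the limits coincide by
Theorem~\ref{T:main}. A limit point of
$(\theta_N-\theta_N')/|\theta_N-\theta_N'|$ is then annihilated by every
$dm_k$, which is again impossible.

Consistency follows as in Corollary~\ref{C:cons}. Write $\widehat M_n$
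for the vector of the first $N$ empirical moments. At an interior
$\theta^*$, the first order condition and Taylor's formula give
\[
\Theta_n^N-\theta^*=\bigl((J'J)^{-1}J'+o(1)\bigr)
\bigl(\widehat M_n-M(\theta^*)\bigr)
\]
almost surely. The central limit theorem completes the proof.
\end{proof}

\section{Appendix. Diffraction at a vertex}

Here $U$ is a convex polygon. We call a vertex \emph{reflecting} if its
angle is $\pi/m$ for an integer $m$, and \emph{diffracting} otherwise.

\begin{lemma}\label{L:vertex}
Let $v$ be a diffracting vertex. Suppose that the ray from $v$ with
direction $\omega$ enters $U$ and leaves it at a regular point $y$. Then
$(|v-x_0|+|y-v|,\,y,\,\omega)$ is lit, for every $\LL$.
\end{lemma}

\begin{proof}
Take polar coordinates $(r,\varphi)$ centered at $v=0$, so that $U$ lies
in the sector $0<\varphi<\alpha$ given by the angle at $v$. Write
$x_0=(\rho,\varphi_0)$, and put $\nu_m=m\pi/\alpha>1$. Suppose that the
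assertion fails. Since the wave front set is closed, it fails for all
directions in a compact interval $I\subset(0,\alpha)$ of positive
length, whose rays end in the interior of one side. Fix a real
$\chi\in C_c^\infty(I)$, and write
\[
\chi=\sum_{m\ge1}\chi_m\sin\nu_m\varphi,\qquad
S\chi=\sum_{m\ge1}\chi_me^{-i\pi\nu_m}\sin\nu_m\varphi .
\]
The coefficients $\chi_m$ decrease rapidly. We shall show that
$S\chi(\varphi_0)=0$, and that this cannot hold for every such $\chi$.

\emph{Step 1: a bound for $G_s$.} We claim that
\begin{equation}\label{E:G2}
|G_sF|\le C|s|^{-1/2}\|F\|_{L^2(U)},\qquad\operatorname{Re}s=\gamma .
\end{equation}
Let $u\in H_0^1(U)$ solve $(s^2-\LL)u=F$, and let
$\zeta\in C_c^\infty(U)$ equal one near $x_0$. By \eqref{E:res},
$\|(s^2-\Delta)(\zeta u)\|_{L^2}\le C\|F\|_{L^2}$. On the line
$\operatorname{Re}s=\gamma$,
\[
\int_{\R^2}\frac{d\xi}{|s^2+|\xi|^2|^2}
=\pi\int_0^\infty\frac{d\lambda}{|s^2+\lambda|^2}\le\frac C{|s|}.
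\]
Fourier inversion and the Cauchy--Schwarz inequality give \eqref{E:G2}.

\emph{Step 2: radial waves.} Put $\mu_m=\nu_m^2-\frac14$ and
\[
j_m(u)=e^{-i\pi(\nu_m/2+1/4)}\sqrt{2\pi u}\,J_{\nu_m}(u),\qquad
j_m^\infty(u)=e^{-iu}-ie^{-i\pi\nu_m}e^{iu},
\]
where $J_\nu$ is the Bessel function. Then $j_m''+j_m=\mu_mu^{-2}j_m$,
and $j_m-j_m^\infty$ tends to zero at infinity together with its
derivative. For all $u>0$,
\begin{equation}\label{E:bessel}
|j_m|+|j_m'|\le C\nu_m,\qquad
|j_m-j_m^\infty|+|(j_m-j_m^\infty)'|\le C\nu_m^3/u .
\end{equation}
For $u\le\nu_m^2$, the first bound follows from $|J_\nu'|\le1$ and
$|J_\nu(u)|\le\min(1,u)$. For $u\ge\nu_m^2$, it follows from variation
of constants from infinity and Gronwall's inequality. Variation of
constants then gives the second bound.

Let $h\in C_c^\infty(-\delta,\delta)$ satisfy $h(0)=1$, with $\delta$
small. Put $t'=t-\rho$ and
$h_\pm=\frac12\bigl(h(t'+r)\pm h(t'-r)\bigr)$. For a function $j$ define
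\[
W[j]=e^{i\kappa t'}\bigl(h_+\,j(\kappa r)-i\,h_-\,j'(\kappa r)\bigr).
\]
Then
\[
W[j_m^\infty]=h(t'-r)e^{i\kappa(t'-r)}
-ie^{-i\pi\nu_m}h(t'+r)e^{i\kappa(t'+r)},
\]
which is annihilated by $\partial_t^2-\partial_r^2$. Using
$\partial_th_\pm=\partial_rh_\mp$ and the equation for $j_m$, we compute
\begin{equation}\label{E:radial}
\Bigl(\partial_t^2-\partial_r^2+\frac{\mu_m}{r^2}\Bigr)W[j_m]
=\frac{2i\mu_m}{\kappa}\,e^{i\kappa t'}j_m(\kappa r)\,
\frac{r\,\partial_rh_--h_-}{r^3}.
\end{equation}
The last quotient is bounded together with its time derivatives, because
$h_-$ is smooth and odd in $r$.

Choose $r_0$ so that $2r_0$ is smaller than $\rho$ and than the distance
from $v$ to the sides that do not contain $v$. Let $\eta(r)$ be smooth,
equal to one for $r\le r_0$ and to zero for $r\ge2r_0$. Put
$w_m=\eta W[j_m]+(1-\eta)W[j_m^\infty]$. We claim that
\begin{equation}\label{E:wm}
\Bigl|\partial_t^k\Bigl[e^{-i\kappa t}
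\Bigl(\partial_t^2-\partial_r^2+\frac{\mu_m}{r^2}\Bigr)w_m\Bigr]\Bigr|
\le C\nu_m^C,\qquad k\le2,
\end{equation}
uniformly in $\kappa\ge1$. The terms in which $\eta$ is not
differentiated are controlled by \eqref{E:bessel}, \eqref{E:radial} and
the bound $\mu_m/r^2\le\mu_m/r_0^2$ on the support of $1-\eta$. In the
other terms $r\ge r_0$. There the factor $\kappa$ produced by
$\partial_r$ is cancelled by the second bound in \eqref{E:bessel}, which
extends to second derivatives through the equation for $j_m$.

\emph{Step 3: removal of the radial drift.} Let
$\phi(x)=\frac12\int_0^1b(ux)\cdot x\,du$. The smooth field
$b-2\nabla\phi$ is orthogonal to $x$ and vanishes at $0$. Hence
\[
e^{\phi}\LL e^{-\phi}=\Delta+B\,\partial_\varphi+V
\]
with bounded functions $B$ and $V$. Define
\[
z=e^{-\phi}r^{-1/2}\sum_{m\ge1}\chi_m\,w_m(t,r)\sin\nu_m\varphi .
\]
This is a smooth function of $t$ with values in $H^1(U)$, and its time
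support is bounded independently of $\kappa$. By \eqref{E:bessel},
\eqref{E:wm} and the decay of the $\chi_m$, the function
$e^{-i\kappa t}\Box z$ and its first two time derivatives are bounded in
$L^2(U)$, uniformly in $\kappa$. So
\[
\|\widehat{\Box z}(\gamma+iu)\|_{L^2}\le C(1+|u+\kappa|)^{-2},
\]
and \eqref{E:G2} gives
\begin{equation}\label{E:small}
\pair\G{\Box z}=O(\kappa^{-1/2}).
\end{equation}

\emph{Step 4: the boundary terms.} The function $z$ vanishes on the two
sides through $v$. For $r\ge2r_0$, and in particular on the other sides
and at $x_0$,
\begin{equation}\label{E:far}
z=e^{-\phi}r^{-1/2}\Bigl[\chi(\varphi)h(t'-r)e^{i\kappa(t'-r)}
-i\,S\chi(\varphi)h(t'+r)e^{i\kappa(t'+r)}\Bigr].
\end{equation}
The trace of $z$ is therefore that of a smooth function, namely
\eqref{E:far} multiplied by a cutoff to a small neighborhood of the
other sides. By uniqueness of $H^1$ solutions, \eqref{E:green} holds for
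$z$.

On those sides $|y|+|y-x_0|-\rho$ has a positive minimum. For small
$\delta$, the second term of \eqref{E:far} is thus supported in
$\{t<|y-x_0|\}$ near them. By \eqref{E:supp} it does not contribute to
$\pair\K z$. For small $\delta$, the differential of the phase of the
first term avoids the wave front set of $\K$ on the support of that
term, by the choice of $I$. Its contribution is $O(\kappa^{-\infty})$.

On the other hand,
$z(0,x_0)=-ie^{-\phi(x_0)}\rho^{-1/2}S\chi(\varphi_0)$ for every
$\kappa$. Letting $\kappa\to\infty$ in \eqref{E:green} and using
\eqref{E:small}, we obtain $S\chi(\varphi_0)=0$.

\emph{Step 5: the contradiction.} Taking imaginary parts shows that the
distribution
\[
D(\varphi)=\sum_{m\ge1}\sin(\pi\nu_m)\sin(\nu_m\varphi_0)\sin(\nu_m\varphi)
\]
vanishes in the interior of $I$. We have
$\sum_m\sin mu=\frac12\,\mathrm{p.v.}\cot(u/2)$. By the product
formulas, $D$ is the principal value of a linear combination of four
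translates of $\cot(\nu_1\varphi/2)$. This meromorphic function vanishes
on an interval, hence identically, and so $D=0$. But the first
coefficient of $D$ is $\sin(\pi^2/\alpha)\sin(\pi\varphi_0/\alpha)$. It
is nonzero, because $\pi/\alpha$ is not an integer and
$0<\varphi_0<\alpha$.
\end{proof}

\section{Appendix. Density of lit chords}\label{A:dense}

\begin{proof}[Proof of Lemma \ref{L:dense}]
By Lemma~\ref{L:chord}(i) and (ii), and invariance under reflection,
every chord that follows the first reflection on a regular trajectory
from $x_0$ is lit. This settles the case of Condition~\ref{C:erg}.

\emph{Boxes.} The reflected copies of $U$ tile $\R^d$. A ray issued from
an image $q$ of $x_0$ folds to a trajectory from $x_0$. For almost every
direction the ray misses all faces of codimension at least two, so that
the trajectory is regular. Given $(x,\omega)\in U\times S^{d-1}$, choose
an image $q$ within distance $\operatorname{diam}U$ of $x-R\omega$. As
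$R\to\infty$, the direction from $q$ to $x$ tends to $\omega$. A small
perturbation of this ray gives a lit chord close to $(x,\omega)$.

\emph{Polygons.} Call $x_0$ and the diffracting vertices \emph{sources}.
Consider a trajectory that is issued from a source and meets no vertex
afterwards. By Lemmas \ref{L:chord} and \ref{L:vertex}, all its chords
after the first reflection are lit.

Around a reflecting vertex the reflected copies of $U$ fit together
exactly. Trajectories therefore extend through such vertices, and depend
continuously on their initial conditions there. An extended trajectory
from an interior point never runs along a side, because the mirrors
through a reflecting vertex are full lines.

Fix $x\in U\setminus\{x_0\}$ and an open arc $\mathcal A$ of directions
such that no line through $x$ with direction in $\mathcal A$ contains
$x_0$ or a vertex. We claim that some extended trajectory from $x$ with
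direction in $\mathcal A$ reaches a source.

Suppose that none of them reaches a diffracting vertex. Let
$F(x+t\omega)$ be the position at time $t$ of the trajectory with
initial condition $(x,\omega)$. This defines a continuous map $F$ on the
open sector
\[
\mathcal S=\{x+t\omega:\ t>0,\ \omega\in\mathcal A\}.
\]
Unfolding a neighborhood of each finite trajectory shows that $F$ is a
local isometry at every point whose image lies in $U$. Such points are
dense in $\mathcal S$. Choose one, $w$, whose distance to
$\partial\mathcal S$ exceeds $\operatorname{diam}U$. Near $w$ the map
$F$ agrees with an isometry $R$ of the plane, and
$R^{-1}(U)\subset\mathcal S$. The set of points of $R^{-1}(U)$ near
which $F=R$ is nonempty and open. It is also relatively closed, because
at a limit point $F$ takes a value in $U$ and is again a local isometry.
So $F=R$ on $R^{-1}(U)$. In particular $F(R^{-1}x_0)=x_0$, which proves
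the claim.

Stop the trajectory given by the claim at the first source that it
reaches, and reverse it. The reversed trajectory starts at a source and,
after at least one reflection, passes through $(x,-\omega)$ for some
$\omega\in\mathcal A$. Only countably many directions from this source
lead to a vertex, since there are countably many unfolded copies of the
vertices. A small change of the initial direction therefore gives a lit
chord arbitrarily close to $(x,-\omega)$. The pair $(x,-\mathcal A)$ can
be placed in any open subset of $U\times S^1$, and the lemma follows.
\end{proof}

\end{document}
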